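\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tseng's algorithm is an optimal deterministic method for Lipschitz quasimonotone variational inequality problems in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a deterministic method can solve a quasimonotone, $L$-Lipschitz variational inequality problem in an infinite-dimensional Hilbert space, when a dual solution lies within distance $R$ of the initial point. After $N$ evaluations of the operator, the best attainable worst-case residual has exact order $LR/\sqrt N$. Under an error bound with exponent $1+\varepsilon$ and sufficiently large condition number $\kappa$, the best attainable distance to the solution set has exact order $R(1+N/\kappa^2)^{-1/(2\varepsilon)}$ for $\varepsilon>0$, and the best linear factor for $\varepsilon=0$ is $1-\Theta(\kappa^{-2})$. The self-adaptive Tseng's extragradient algorithm attains all three rates. Our contribution is the lower bounds. They lose no logarithmic factor and hold already for unconstrained pseudomonotone problems with a unique solution. Hence the quadratic acceleration available for monotone operators is impossible in this class.
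\end{abstract}

\section{Introduction}\label{sec1}
Let $H$ be a real Hilbert space, let $C\subseteq H$ be nonempty, closed and convex, and let $F:H\to H$ be continuous. The problem $VI(C,F)$ asks for $u^*\in C$ with
\begin{equation}
\langle F(u^*),z-u^*\rangle\ge0,\quad\forall z\in C,
\end{equation}
and its dual asks for $u^*\in C$ with
\begin{equation}
\langle F(z),z-u^*\rangle\ge0,\quad\forall z\in C.
\end{equation}
We write $S$ and $S_D$ for their solution sets, so that $S_D\subseteq S$.

The basic methods for this problem are the extragradient algorithm of Korpelevich \cite{kor} and its one-projection variant due to Tseng \cite{tseng}. Liu and Yang \cite{ly} equipped the latter with a self-adaptive step size and studied it for quasimonotone operators. Wang, Liu and Yang \cite{wly} proved that this algorithm converges strongly under the following conditions:\\
(A1) $S_D\ne\emptyset$.\\
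(A2) $F$ is quasimonotone and $L$-Lipschitz continuous.\\
(A3) $\|F(\cdot)\|$ is weakly sequentially lower semicontinuous.\\
(A4) The zeros of $F$ in $C\setminus S_D$ satisfy a separation condition.\\
(A5) $|\langle F(z_n),z_n-z\rangle|\ge c\|z_n-z\|^{2+\varepsilon}$ for large $n$, where $z_n\rightharpoonup z$.\\
They also obtained sublinear and $Q$-linear rates from signed variants of (A5) with $\varepsilon=0$. When the limit lies outside $S_D$, their strong convergence proof uses (A5) through the error bound
\begin{equation}\label{eb0}
\|F(z_n)\|\ge c\|z_n-z\|^{1+\varepsilon}.
\end{equation}

For monotone operators, the extragradient rates can be improved. Anchoring lowers the number of evaluations needed for residual $\eta$ from $O(\eta^{-2})$ to $O(\eta^{-1})$ \cite{dia,yr}, and restarting transfers this gain to problems with an error bound. Many inertial and anchored methods have also been proposed for pseudomonotone and quasimonotone operators. This leads to two problems:\\
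(P1) What are the best possible sublinear and linear rates under (A1), (A2) and an error bound such as \eqref{eb0}?\\
(P2) Can any method improve on the order of Tseng's algorithm in this setting?

We solve both problems for deterministic methods that access $F$ through its values, in an infinite-dimensional space. Let $R$ bound the initial distance to $S_D$, and let $\kappa$ be the condition number of the error bound (B3) below. For large $\kappa$ and small $\eta/(LR)$ and $\delta/R$, the numbers of evaluations are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Goal & Quasimonotone & Monotone, $C=H$\\
\midrule
residual $\le\eta$ & $\Theta((LR/\eta)^2)$ & $O(LR/\eta)$\\
distance $\le\delta$, $\varepsilon>0$ & $\Theta(\kappa^2(R/\delta)^{2\varepsilon})$ & $O(\kappa(R/\delta)^{\varepsilon})$\\
distance $\le\delta$, $\varepsilon=0$ & $\Theta(\kappa^2\ln(R/\delta))$ & $O(\kappa\ln(R/\delta))$\\
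\bottomrule
\end{tabular}
\end{center}
The last column comes from \cite{yr} with restarts. The upper bounds in the middle column follow from classical arguments \cite{dl,tseng95}. We prove the matching lower bounds, for methods with unlimited memory and computation.

As far as we know, the published lower bounds that apply to this class are those for monotone problems; see \cite{nem,ox} and the recent work \cite{rud}. Larger lower bounds are known for gradients of nonconvex functions \cite{cdhs}, for quasar-convex functions \cite{hss}, and for fields controlled only relative to the solution \cite{ge}. Those constructions do not impose quasimonotonicity, which constrains every pair of points. In finite dimensions, cutting planes give bounds polynomial in the dimension and in $\ln(1/\eta)$ \cite{afsz}, so high dimension is necessary for our results.

We borrow three ideas: the resisting oracle of Nemirovski and Yudin \cite{ny}, chains that reveal one coordinate per evaluation \cite{nes,cdhs}, and normal fields of nested convex sets \cite{bc}. The new ingredient is a chain of length $T$ whose normal field is Lipschitz with an absolute constant and whose solution is only $O(\sqrt T)$ away.

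Section \ref{sec2} contains definitions and two general lemmas. Section \ref{sec3} states the assumptions, the algorithm and its upper bounds. Section \ref{sec4} constructs the worst-case operator, and Section \ref{sec5} derives the optimal rates.

\section{Preliminaries}\label{sec2}
We write $A\lesssim B$ or $A=O(B)$ if $A\le cB$ for a constant $c$, which is absolute unless stated otherwise. For a function of $(y,t)$, $\nabla$ is the gradient in $y$ and a dot is the derivative in $t$.

\begin{definition}
A mapping $F:H\to H$ is called\\
(i) pseudomonotone if $\langle F(u),z-u\rangle\ge0$ implies $\langle F(z),z-u\rangle\ge0$;\\
(ii) quasimonotone if $\langle F(u),z-u\rangle>0$ implies $\langle F(z),z-u\rangle\ge0$.
\end{definition}

\begin{definition}
A \emph{method} is a deterministic rule that knows $C$, an initial point $u_1$ and the constants of the problem class. It chooses $x_1\in H$, and then chooses each $x_{q+1}\in H$ as an arbitrary function of $F(x_1),\dots,F(x_q)$. Its output after $N$ evaluations is $x_{N+1}$.
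\end{definition}

For a function $h$ on a convex set $U$, put
\[
\lip h(y)=\limsup_{U\ni y'\to y}\frac{|h(y')-h(y)|}{\|y'-y\|}.
\]
If $h\ge0$ is continuous and $\lip h\le\lambda h$ on $U$, Gronwall's inequality on segments gives
\begin{equation}\label{gron}
h(y')\le e^{\lambda\|y'-y\|}h(y),\quad\forall y,y'\in U.
\end{equation}

\begin{lemma}\label{sens}
Let $\Psi$ be $C^1$ on $\R^d\times[a,b]$ and convex in $y$, with $\Psi(0,t)=0$. Let $z$ be the projection of $y$ onto $\{\Psi(\cdot,t)\le1\}$. Put $\zeta=2\|y-z\|/\|\nabla\Psi(z,t)\|$ if $y\ne z$, and $\zeta=0$ otherwise. Then $D(y,t)=\|y-z\|^2$ is $C^1$, with $\nabla D=\zeta\nabla\Psi(z,t)$ and $\dot D=\zeta\dot\Psi(z,t)$.
\end{lemma}
\begin{proof}
The origin is a Slater point. Hence $\nabla\Psi\ne0$ where $\Psi=1$, the number $\zeta$ is the Lagrange multiplier of the projection problem, and $(z,\zeta)$ is continuous in $(y,t)$. In particular, $\nabla D=2(y-z)=\zeta\nabla\Psi(z,t)$. If $(z',\zeta')$ corresponds to $(y,t')$, the saddle point inequalities give
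\[
\zeta[\Psi(z',t')-\Psi(z',t)]\le D(y,t')-D(y,t)\le\zeta'[\Psi(z,t')-\Psi(z,t)].
\]
Divide by $t'-t$ and let $t'\to t$.
\end{proof}

\begin{definition}
Let $X$ be a Hilbert space and let $\Phi:X\times[a,b]\to[0,\infty)$ be continuous, and differentiable in $y$. Put $B_t=\{\Phi(\cdot,t)\le1\}$. We call $\Phi$ \emph{admissible at scale $\rho$} if the following hold:\\
(R1) $B_t$ is convex and $\Phi(0,t)\le\frac12$. On $B_t$, the function $\Phi(\cdot,t)$ is convex, $\|\nabla\Phi\|\lesssim\rho^{-1}$, and $\nabla\Phi(\cdot,t)$ is $O(\rho^{-2})$-Lipschitz.\\
(R2) $\|\nabla\Phi\|\gtrsim\rho^{-1}$ where $\Phi=1$.\\
(R3) If $t<t'$ and $y\in B_{t'}$, then $\Phi(y,t)<1$. If moreover $\Phi(y,t')=1$, then $\|\nabla\Phi(y,t')-\nabla\Phi(y,t)\|\lesssim\rho^{-1}(1-\Phi(y,t))$.

Its \emph{shell} is the set $\{y:\Phi(y,a)\le1\le\Phi(y,b)\}$. Each $y$ in the shell has a unique $t$ with $\Phi(y,t)=1$. We denote by $\nu(y)=\nabla\Phi(y,t)/\|\nabla\Phi(y,t)\|$ the outer unit normal of $B_t$ at $y$.
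\end{definition}

\begin{lemma}\label{normal}
On the shell, $\nu$ is $O(\rho^{-1})$-Lipschitz and $\langle\nu(y),y\rangle\gtrsim\rho$. The constants depend only on those in (R1)--(R3).
\end{lemma}
\begin{proof}
Let $\Phi(y,t)=\Phi(y',t')=1$ with $t\le t'$. Both points lie in $B_t$, so $1-\Phi(y',t)\lesssim\|y-y'\|/\rho$. By (R1) and (R3),
\begin{align*}
\|\nabla\Phi(y,t)-\nabla\Phi(y',t')\|
&\le\|\nabla\Phi(y,t)-\nabla\Phi(y',t)\|+\|\nabla\Phi(y',t)-\nabla\Phi(y',t')\|\\
&\lesssim\rho^{-2}\|y-y'\|.
\end{align*}
Now (R2) gives the first claim. The second follows from $\langle\nabla\Phi(y,t),y\rangle\ge1-\Phi(0,t)\ge\frac12$.
\end{proof}

\section{Assumptions and Algorithm}\label{sec3}
Put $d(x)=\dist(x,S_D)$ and $\res(x)=L\|x-P_C(x-F(x)/L)\|$. Thus $\res(x)=\|F(x)\|$ when $C=H$. For $\varepsilon\ge0$ let $\omega(s)=s\min\{s,1\}^{\varepsilon}$. We use the following assumptions:
\begin{description}
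\item[(B1)] $S_D\ne\emptyset$ and $d(u_1)\le R$.
\item[(B2)] $F:H\to H$ is quasimonotone and $L$-Lipschitz continuous.
\item[(B3)] $\res(x)\ge\kappa^{-1}LR\,\omega(d(x)/R)$ for all $x\in H$, where $\kappa\ge1$.
\end{description}
For $d(x)\le R$, condition (B3) has the form \eqref{eb0} with $\kappa=L/(cR^\varepsilon)$. It implies $S=S_D$. Our results on the residual do not use it.

We recall the algorithm of \cite{ly,wly}, without its stopping test.

\medskip\noindent\textbf{Algorithm 3.1} (Self-adaptive Tseng's extragradient algorithm).\\
Take $\mu\in(0,1)$, $\lambda_1>0$ and $\xi_n\ge0$ with $\Xi=\sum_n\xi_n<\infty$. For $n\ge1$, compute
\begin{align*}
z_n&=P_C(u_n-\lambda_nF(u_n)),\qquad u_{n+1}=z_n+\lambda_n(F(u_n)-F(z_n)),\\
\lambda_{n+1}&=\min\Big\{\frac{\mu\|u_n-z_n\|}{\|F(u_n)-F(z_n)\|},\ \lambda_n+\xi_n\Big\},
\end{align*}
where a quotient with zero denominator is read as $+\infty$.

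\begin{lemma}\label{upper}
Assume (B1) and (B2). There is a constant $b$, depending only on $\mu$, $L\lambda_1$, $L\Xi$ and, in (ii), on $\varepsilon$, such that for all $n\ge1$:\\
\emph{(i)} $\min_{i\le n}\res(u_i)\le bLR/\sqrt n$.\\
\emph{(ii)} If (B3) holds with $\varepsilon>0$, then $d(u_n)\le bR(1+n/\kappa^2)^{-1/(2\varepsilon)}$.\\
\emph{(iii)} If (B3) holds with $\varepsilon=0$, then $d(u_n)\le bR\exp(-n/(b\kappa^2))$.
\end{lemma}
\begin{proof}
Constants in this proof may depend on the listed quantities. By induction, $\underline\lambda:=\min\{\lambda_1,\mu/L\}\le\lambda_n\le\lambda_1+\Xi$. For $u\in S_D$, the projection inequality and $\langle F(z_n),z_n-u\rangle\ge0$ give $\langle u_n-u_{n+1},z_n-u\rangle\ge0$. Equivalently,
\begin{equation}\label{fej}
\|u_{n+1}-u\|^2\le\|u_n-u\|^2-\|u_n-z_n\|^2+\lambda_n^2\|F(u_n)-F(z_n)\|^2.
\end{equation}
Let $\sigma=(1+\mu)/2$, and call $n$ bad if $\lambda_n\|F(u_n)-F(z_n)\|>\sigma\|u_n-z_n\|$. At a bad index the step size drops by at least $(1-\mu/\sigma)\underline\lambda$. Its total drop is at most $\lambda_1+\Xi$, so there are $O(1)$ bad indices. Since $\|u_n-z_n\|\le(2+\lambda_nL)d(u_n)$, we have $d(u_{n+1})\lesssim d(u_n)$ at each of them.

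It is standard that $\|x-P_C(x-\lambda F(x))\|$ is nondecreasing in $\lambda$, while its quotient by $\lambda$ is nonincreasing. Thus $\|u_n-z_n\|\ge\underline\lambda\res(u_n)$. At every index that is not bad, \eqref{fej} therefore yields
\[
d(u_{n+1})^2\le d(u_n)^2-a\res(u_n)^2/L^2,\qquad a=(1-\sigma^2)(L\underline\lambda)^2.
\]
Hence $d(u_n)\lesssim R$ for all $n$. Summation, together with $\res(u_n)\le3Ld(u_n)$, gives (i).

Under (B3), the numbers $s_n=d(u_n)/R$ satisfy $s_{n+1}^2\le s_n^2(1-a's_n^{2\varepsilon}/\kappa^2)$ at the same indices, with $a'\gtrsim1$. This gives (iii). For $\varepsilon>0$ it gives $s_{n+1}^{-2\varepsilon}\ge s_n^{-2\varepsilon}+\varepsilon a'/\kappa^2$ as long as $s_{n+1}>0$, and (ii) follows.
\end{proof}

\section{A Worst-Case Operator}\label{sec4}
We first describe the idea informally. The normals of the nested sets $\{y:\sum_{i\le t}e^{y_i-h}\le1\}$, interpolated in $t$, reveal one coordinate at a time. However, these sets contain the origin up to time $T$ only if $h\ge\ln T$, which costs a factor $\ln^2T$ in the lower bound. To avoid this loss, we confine the sets to a tube around the increasing sequences and use constraints on many scales that vanish near the origin. We then add a small positive term that keeps the time derivative logarithmically Lipschitz.

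\subsection{A Chain of Length $T$}
Fix an integer $T\ge1$. We work in $\R^{2T}$ with the convention $y_0=0$, and we let $t\in[0,T]$. Put
\[
Q=\{y:0\le y_1\le\dots\le y_{2T}\le1\},\qquad w_s(t)=\min\{1,(t-s+1)_+\}.
\]
Let $\ell=10^{-4}$, $\vartheta=2^{-40}$ and, for $m\ge0$,
\[
J_m=2^{12m},\qquad a_m=2^{-m-2},\qquad\ell_m=16^m\ell,\qquad c_m=1250\cdot2^m.
\]
Then
\begin{equation}\label{par}
\ell_m/\sqrt{J_m}=a_m/(2c_m)\le a_m/2500.
\end{equation}
Define $M$ by $J_M\le T<J_{M+1}$. A \emph{block of level $m$} is a set $W=\{(i-1)J_m+1,\dots,iJ_m\}\subseteq\{1,\dots,T\}$. We write $y_W$ for the mean of $y$ on $W$, and $w_W=w_{\max W}$. At time $t$, the block is \emph{started} if $w_W(t)>0$ and \emph{complete} if $w_W(t)=1$.

Let $\varphi(s)=e^s-1-s$ for $s\ge0$, and $\varphi(s)=0$ for $s<0$. Then
\begin{equation}\label{phi}
\varphi\le\varphi'\le2\varphi+1,\qquad(\varphi')^2\le2\varphi^2+4\varphi,\qquad\varphi''\le2\varphi+2.
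\end{equation}
For a block $W$ of level $m$ define
\[
p_W(y)=e^{-c_m}\varphi\big(\sqrt{J_m}\,(y_W-a_m)/\ell_m\big),\qquad f_m(y,t)=\sum_{W\text{ of level }m}w_W(t)p_W(y).
\]
Starting from $\Psi_{M+1}=0$, define for $m=M,\dots,0$
\begin{equation}\label{rec}
\Psi_m(y,t)=f_m(y,t)+\ell_m^{-2}\dist^2\big(y,\{\Psi_{m+1}(\cdot,t)\le1\}\big)+\tfrac18\Psi_{m+1}(y,t).
\end{equation}
By induction and Lemma \ref{sens}, $\Psi_m$ is nonnegative, convex in $y$, nondecreasing in $t$, and $C^1$ on each $\R^{2T}\times[k-1,k]$. It vanishes if $y=0$ or $t=0$, and $\Psi_m(\cdot,t)$ depends only on $y_1,\dots,y_{\lceil t\rceil}$.

We often omit $t$. When $m$ is fixed, $z=z(y)$ denotes the projection of $y$ onto $\{\Psi_{m+1}\le1\}$. Lemma \ref{sens} gives
\begin{equation}\label{grad}
\nabla\Psi_m(y)=\nabla f_m(y)+\alpha(y)\nabla\Psi_{m+1}(z)+\tfrac18\nabla\Psi_{m+1}(y),
\end{equation}
where $\alpha(y)=2\|y-z\|/(\ell_m^2\|\nabla\Psi_{m+1}(z)\|)$ if $y\ne z$, and $\alpha(y)=0$ otherwise. For noninteger $t$, the same formula holds with time derivatives in place of gradients.

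\begin{lemma}\label{basic}
Let $V_m=\{\Psi_m(\cdot,t)\le2\}$. Then $V_m\subseteq V_{m+1}$. On $V_m$ we have $\|\nabla\Psi_m\|\le8/\ell_m$, the gradient $\nabla\Psi_m$ is $9/\ell_m^2$-Lipschitz, and $y_W\le1.55a_m$ for every complete block $W$ of level $m$.
\end{lemma}
\begin{proof}
We use downward induction. If $y\in V_m$, then $\|y-z\|\le\sqrt2\ell_m$. While the segment from $z$ to $y$ stays in $V_{m+1}$, the function $\Psi_{m+1}$ increases along it by at most $8\sqrt2/16<1$. Hence $y\in V_{m+1}$.

Blocks of one level are disjoint. By \eqref{phi} and $f_m\le2$, on $V_m$ we have $\|\nabla f_m\|\le4/\ell_m$, and $\nabla f_m$ is $6/\ell_m^2$-Lipschitz. The corresponding bounds for the distance term in \eqref{rec} are $2\sqrt2/\ell_m$ and $2/\ell_m^2$. Adding the inductive bounds for $\frac18\Psi_{m+1}$ proves both estimates.

Finally, a complete block has $p_W\le2$, so the argument of $\varphi$ is at most $c_m+1$. Now apply \eqref{par}.
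\end{proof}

Define the open convex set
\[
\Omega_t=\{y:\Psi_0(y,t)<2,\ \dist(y,Q)<\ell\}.
\]
For the next two lemmas, fix $t$ and $y^\circ\in\Omega_t$, and put
\[
k=\lceil t\rceil,\qquad\hat y=P_Q(y^\circ),\qquad U_m=\{y\in V_m:\|y-\hat y\|\le\ell_m\}.
\]
The sets $U_m$ are convex, and $U_0$ is a neighbourhood of $y^\circ$. If $y\in U_m$, then both $y$ and $z(y)$ lie in $U_{m+1}$.

If $1\le i\le t-2J_m$, then some complete block of level $m$ lies to the right of $i$. Lemma \ref{basic} at $y^\circ$, the bound \eqref{par} and the monotonicity of $\hat y$ therefore give, for all $m\ge0$,
\begin{equation}\label{env}
\hat y_i\le1.6a_m\quad\text{whenever }1\le i\le t-2J_m.
\end{equation}
Since $a_m=\frac14J_m^{-1/12}$ and $\hat y_i\le1$, it follows that
\begin{equation}\label{env2}
\hat y_{k+1-j}\lesssim j^{-1/12},\quad1\le j\le k.
\end{equation}

\begin{lemma}\label{lower}
\emph{(i)} If $y\in U_m$ and $\Psi_m(y)\ge\frac38$, then $\|\nabla\Psi_m(y)\|\gtrsim1/\ell_m$.\\
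\emph{(ii)} If $\pi=\nabla\Psi_0(y^\circ)$ and $e$ is a nonnegative multiple of $y^\circ-\hat y$, then $\|e+\pi\|\gtrsim\|e\|+\|\pi\|$.
\end{lemma}
\begin{proof}
Call a started block $W$ of level $m$ \emph{heavy} if $\hat y_W\ge0.9a_m$. By \eqref{par}, $p_W$ vanishes near $U_m$ for every other started block of that level. Thus, by induction in \eqref{grad}, each of its three terms is on $U_m$ a nonnegative combination of indicator vectors $\one_W$ of heavy blocks. As $0.9a_m>1.6a_{m+1}$, \eqref{env} shows that a heavy block of level $m$ satisfies $t-2J_{m+1}<\max W\le k$. So each level has $O(1)$ heavy blocks.

(i) Since $\Psi_{m+1}(y)\le2$, one of the first two terms in \eqref{rec} is at least $\frac1{16}$. If it is the distance term, its gradient has norm at least $1/(2\ell_m)$. If it is $f_m$, then $\varphi'\ge\varphi$ and the bound on the number of heavy blocks give $\|\nabla f_m\|\gtrsim1/\ell_m$. The three vectors in \eqref{grad} have nonnegative entries, so they cannot cancel.

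(ii) We may assume $\pi\ne0$. Write $\pi=\sum_m\sum_W\pi_WJ_m^{-1/2}\one_W$ with $\pi_W\ge0$, where the inner sum runs over the heavy blocks of level $m$. Let $\bar\pi_m$ be the sum of the coefficients of level $m$, and put
\[
I_m=\{i\le k:\hat y_i>a_m/2\},\qquad v=\sum_m\bar\pi_mJ_m^{-1/2}\one_{I_m}.
\]
For small $s>0$ we have $\hat y-s\one_{I_m}\in Q$. Hence $\langle e,v\rangle\ge0$ by the projection inequality.

If $W$ is heavy of level $m$, then \eqref{env2} gives
\[
0.1J_m^{11/12}=0.4a_mJ_m\le\sum_{i\in W\cap I_m}\hat y_i\lesssim|W\cap I_m|^{11/12}.
\]
Thus $|W\cap I_m|\gtrsim J_m$, and $\langle\pi,v\rangle\gtrsim\sum_m\bar\pi_m^2$.

By \eqref{env}, the set $I_m$ and the heavy blocks of level $m$ lie in $I'_m=\{i\ge1:k-3J_{m+2}<i\le k\}$. So $\pi$ and $v$ are bounded entrywise by $\sum_m\bar\pi_mJ_m^{-1/2}\one_{I'_m}$. The inner product of $J_m^{-1/2}\one_{I'_m}$ and $J_{m'}^{-1/2}\one_{I'_{m'}}$ is $O(64^{-|m-m'|})$. Therefore $\|\pi\|^2$ and $\|v\|^2$ are $O(\sum_m\bar\pi_m^2)$, and
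\[
\|e+\pi\|\ge\langle e+\pi,v\rangle/\|v\|\gtrsim\|\pi\|.
\]
The triangle inequality then gives $\|e\|\lesssim\|e+\pi\|$.
\end{proof}

\begin{lemma}\label{time}
Let $t$ be noninteger. Let $m_0$ be the least $m\le M$ with $\hat y_k\ge a_m/2$, and $m_0=\infty$ if there is none. Then, with $\vartheta^\infty=0$,
\[
\lip\dot\Psi_0(y^\circ)\lesssim\dot\Psi_0(y^\circ)+\vartheta^{m_0}.
\]
\end{lemma}
\begin{proof}
The function $\dot f_m$ equals $p_W$ if a block $W$ of level $m$ ends at $k$, and is zero otherwise. For $m<m_0$ it vanishes on $U_m$, by \eqref{par}. Put $e_m=e^{-c_m}$ for $m\ge m_0$, and $e_m=0$ for $m<m_0$. Then \eqref{phi} gives $\lip\dot f_m\le(2\dot f_m+e_m)/\ell_m$ on $U_m$.

For $y\in U_m$ put $r=\|y-z\|$. If $r>0$, then $\Psi_{m+1}(z)=1$, so $\|\nabla\Psi_{m+1}(z)\|\gtrsim1/\ell_m$ by Lemma \ref{lower}(i). Both $r$ and $z$ are nonexpansive in $y$, and $\nabla\Psi_{m+1}$ is $O(\ell_m^{-2})$-Lipschitz on $V_{m+1}$. Hence, on $U_m$,
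\begin{equation}\label{alpha}
\alpha\le\bar\alpha,\qquad\lip\alpha\lesssim\frac1{\ell_m},\qquad\lip\alpha\le\Big(\frac1r+\frac{O(1)}{\ell_m}\Big)\alpha\quad\text{if }r>0,
\end{equation}
where $\bar\alpha$ is absolute. Define $\tau_{M+1}=0$, $\tau_m=(\bar\alpha+1)\tau_{m+1}+e_m$ and $h_m=\dot\Psi_m+\tau_m$. The time version of \eqref{grad} gives
\begin{equation}\label{hm}
\dot f_m(y)+e_m+\alpha(y)h_{m+1}(z)+\tfrac18h_{m+1}(y)\le h_m(y).
\end{equation}

We claim that $\lip h_m\le\Lambda h_m/\ell_m$ on $U_m$ for an absolute $\Lambda$. This is trivial for $m=M+1$. Assume it for $m+1$ and put $\lambda=\Lambda/\ell_{m+1}$. The product rule and \eqref{hm} yield
\[
\lip h_m(y)\le(2/\ell_m+\lambda)h_m(y)+h_{m+1}(z)\lip\alpha(y).
\]
If $\lambda r\ge1$, the last term is at most $(\lambda+O(1)/\ell_m)h_m(y)$, by \eqref{alpha} and \eqref{hm}. If $\lambda r<1$, then \eqref{gron} gives $h_{m+1}(z)\le3h_{m+1}(y)\le24h_m(y)$, and the last term is $O(h_m(y)/\ell_m)$. In both cases,
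\[
\lip h_m\le(\Lambda/8+O(1))h_m/\ell_m,
\]
with $O(1)$ independent of $\Lambda$. So the claim holds for a large absolute $\Lambda$.

Finally, $c_m$ grows exponentially, so $\tau_0=\sum_{m_0\le m\le M}(\bar\alpha+1)^me^{-c_m}\lesssim\vartheta^{m_0}$.
\end{proof}

We next construct a term that absorbs the error $\vartheta^{m_0}$. Let $\psi(0)=0$ and $\psi'(r)=\min\{1,(2-4r)_+\}$. Then $\psi(r)=r$ for $r\le\frac14$, the function $\psi$ is constant on $[\frac12,\infty)$, and $\frac38r\le\psi(r)\le r$ on $[0,1]$. For $1\le s\le T$ and $0\le m\le M$, put
\[
Z_{s,m}(y)=\frac8{a_m}\Big(y_{s-1}+\frac1{J_m}\sum_{i=s}^{s+J_m-1}\psi(y_i-y_{s-1})\Big),
\]
\[
g_s(y)=\vartheta^M+\sum_{m=0}^M\vartheta^m(Z_{s,m}(y)-1)_+^2,\qquad\Delta(y)=\sum_{i=1}^{2T}(y_i-y_{i-1})^2.
\]
These functions have locally Lipschitz gradients. Their Hessians are understood almost everywhere.

\begin{lemma}\label{floor}
The following hold on the tube $\{y:\dist(y,Q)<\ell\}$, with $\hat y=P_Q(y)$:\\
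\emph{(i)} $\|\nabla g_s\|+\|\nabla^2g_s\|\lesssim g_s$.\\
\emph{(ii)} If $m\le M$ and $\hat y_s\ge a_m/2$, then $g_s(y)\ge\vartheta^m/5$.\\
\emph{(iii)} For an absolute $\Lambda_1>0$, the function $g(y,t)=\sum_sw_s(t)g_s(y)+\Lambda_1\Delta(y)$ is convex in $y$.\\
\emph{(iv)} On $\Omega_t$, $g+\|\nabla g\|+\|\nabla^2g\|\lesssim1$.
\end{lemma}
\begin{proof}
Fix $s$, and write $Z_m=Z_{s,m}$ and $\hat Z_m=Z_m(\hat y)$. Let $A_m$ be the mean of $\hat y_s,\dots,\hat y_{s+J_m-1}$. Since $\hat y\in Q$,
\begin{equation}\label{Z}
3A_m/a_m\le\hat Z_m\le8A_m/a_m\le32\cdot2^m,\qquad\hat Z_{m+1}\ge2\hat Z_m.
\end{equation}
On the ball of radius $\ell$ about $\hat y$, an argument $y_i-y_{s-1}$ can reach $\frac14$ only if $\hat y_i>\frac15$. The proportion of such indices in the sum is at most $5A_m$. For all other indices, $\psi'=1$ and $\psi''=0$. Differentiating, we obtain on this ball
\[
\|\nabla Z_m\|\le\frac8{a_m}(J_m^{-1/2}+5A_m)\le32(1+\hat Z_m),\qquad
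\|\nabla^2Z_m\|\lesssim\frac{J_m^{-1}+A_m}{a_m}\lesssim1+\hat Z_m.
\]
In particular,
\begin{equation}\label{Zclose}
|Z_m(y)-\hat Z_m|\le(1+\hat Z_m)/100.
\end{equation}

(i) Only terms with $Z_m(y)\ge1$ contribute. For such a term $\hat Z_m\ge0.98$, so its gradient and Hessian are $O(\vartheta^m\hat Z_m^2)$. If $m<M$, then \eqref{Z} and \eqref{Zclose} give $Z_{m+1}(y)-1\ge0.9\hat Z_m$. Thus $\vartheta^m\hat Z_m^2$ is at most a constant times the next term of $g_s$. If $m=M$, it is at most a constant times $\vartheta^M+\vartheta^M(Z_M(y)-1)_+^2$. Now sum over $m$.

(ii) Here $\hat Z_m\ge\frac32$, so $Z_m(y)\ge1.47$.

(iii) Let $v\in\R^{2T}$ and $v_0=0$. The Cauchy--Schwarz inequality gives
\[
\langle\nabla^2Z_{s,m}v,v\rangle\ge-O(2^mJ_m)\sum_{i=s}^{s+J_m-1}(v_i-v_{i-1})^2.
\]
Also $(Z_{s,m}-1)_+\lesssim2^m$, and each $i$ occurs for at most $J_m$ values of $s$. Hence the Hessian form of $\sum_sw_sg_s$ at $v$ is at least $-O(\sum_m\vartheta^m4^mJ_m^2)\Delta(v)$. This series is bounded by an absolute constant.

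(iv) If $Z_{s,m}(y)>1$, then $\hat y_{s+J_m-1}\ge A_m\ge0.12a_m>1.6a_{m+4}$. By \eqref{env}, this happens for only $O(J_m)$ indices $s\le\lceil t\rceil$. Therefore
\[
\sum_sw_sg_s\lesssim T\vartheta^M+\sum_m\vartheta^m4^mJ_m\lesssim1,
\]
and (i) bounds the derivatives of this sum. Finally, $\sqrt\Delta$ is a $2$-Lipschitz seminorm that is at most $1$ on $Q$. So $\Delta$ and its derivatives are bounded on the tube.
\end{proof}

\begin{lemma}\label{chain}
There is an absolute $\gamma>0$ such that
\[
G(y,t)=2\ell^{-2}\dist^2(y,Q)+\Psi_0(y,t)+\gamma g(y,t)
\]
has the following properties, with constants independent of $T$:\\
\emph{(i)} The set $\{G(\cdot,t)\le1\}$ is convex. On it, $G(\cdot,t)$ is convex and has an $O(1)$-bounded, $O(1)$-Lipschitz gradient.\\
\emph{(ii)} $G(0,t)\le\frac1{16}$. Also $G(y,0)=2\ell^{-2}\dist^2(y,Q)+\gamma\Lambda_1\Delta(y)$, which is at most $\frac1{16}$ on $Q$.\\
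\emph{(iii)} $\|\nabla G\|\gtrsim1$ where $\frac12\le G\le1$.\\
\emph{(iv)} $G$ is strictly increasing in $t$. If $t<t'$ and $G(y,t')\le1$, then
\[
\|\nabla G(y,t')-\nabla G(y,t)\|\lesssim G(y,t')-G(y,t).
\]
\emph{(v)} Let $0\le k<T$ and $y_i=1$ for all $i>k$. Then $y-P_Q(y)$ and $\nabla\Delta(y)$ vanish in all coordinates $i>k+1$. If $G(y,t)\le1$, then so does $\nabla G(y,t)$, and $t<k+1$.
\end{lemma}
\begin{proof}
Write $G=G_0+\gamma g$. Suppose $y\in\Omega_t$ and $G_0\ge\frac7{16}$. Then the distance term is at least $\frac1{16}$ or $\Psi_0\ge\frac38$. By Lemma \ref{lower}, $\|\nabla G_0\|\ge c$ for an absolute $c>0$. Using Lemma \ref{floor}(iv), choose $\gamma$ so that $\gamma g\le\frac1{16}$ and $\gamma\|\nabla g\|\le c/2$ on every $\Omega_t$. We have $\{G(\cdot,t)\le1\}\subseteq\Omega_t$, $0\in\Omega_t$ and $Q\subseteq\Omega_0$. Hence (i)--(iii) follow from this choice and Lemmas \ref{basic} and \ref{floor}.

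(iv) For noninteger $s$ we have $\dot G(\cdot,s)=\dot\Psi_0(\cdot,s)+\gamma g_{\lceil s\rceil}>0$. Lemmas \ref{time} and \ref{floor}(i),(ii) give $\lip\dot G\lesssim\dot G$ on $\Omega_s$. For $s\le t'$ this set contains $\Omega_{t'}$. So \eqref{gron} gives
\[
\dot G(y',s)\le e^{O(\|y'-y\|)}\dot G(y,s),\quad\forall y,y'\in\Omega_{t'}.
\]
Integrate over $s\in(t,t')$ and let $y'\to y$.

(v) Replacing the coordinates $i>k$ of $P_Q(y)$ by $1$ keeps the point in $Q$ and does not increase its distance to $y$. So these coordinates equal $1$. The claim for $\Delta$ is immediate.

Now let $G(y,t)\le1$. Lemma \ref{basic} with $m=0$ gives $y_i\le0.4$ for $i\le t$, so $t<k+1$. Thus $\Psi_0(\cdot,t)$ does not depend on $y_i$ for $i>k+1$. If $w_s(t)>0$, then $s-1<t$, so $s-1\le k$ and $y_{s-1}\le0.4$. Therefore $\psi'(y_i-y_{s-1})=0$ for $i>k$, and $\nabla g_s(y)$ vanishes in these coordinates.
\end{proof}

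\subsection{Joining the Chains}
From now on, implied constants may depend on $\varepsilon\ge0$. Let $K\ge1$, and let $\beta\in(0,\frac14]$ be an absolute constant fixed in Lemma \ref{adm}. For $j\ge1$ put
\[
T_j=\lceil K^2\beta^{-2\varepsilon j}\rceil,\qquad\rho_j=\beta^{(1+\varepsilon)j}/K,
\]
so that
\begin{equation}\label{rad}
\beta^j\le\rho_j\sqrt{2T_j}\le2\beta^j.
\end{equation}
Let $X_0$ be any Hilbert space and $X=X_0\oplus\bigoplus_{j\ge1}\R^{2T_j}$, with points $y=(y^0,y^1,\dots)$. Let $G_j$ and $Q_j$ be the function $G$ and the set $Q$ for $T=T_j$. For $t\in[0,T_j]$ define
\[
P_j(y)=\rho_j^{-2}\Big(\sum_{i<j}\|y^i\|^2+\sum_{i>j}\dist^2(y^i,\rho_iQ_i)\Big),\qquad\Phi_j(y,t)=P_j(y)+G_j(y^j/\rho_j,t).
\]
Put $D_j=\sqrt{\Phi_j(\cdot,0)}$ and $Y_j=\{y:y^i=0\text{ for }i<j,\ y^i\in\rho_iQ_i\text{ for }i\ge j\}$.

By Lemma \ref{chain}(ii), $D_j$ is the Euclidean norm of three nonnegative convex functions. It is convex and $O(\rho_j^{-1})$-Lipschitz, and $D_j^2$ has an $O(\rho_j^{-2})$-Lipschitz gradient on $X$. Moreover,
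\begin{equation}\label{D}
D_j(0)=0,\qquad D_j\le\tfrac14\text{ on }Y_j,\qquad\dist(y,Y_j)\le\rho_jD_j(y).
\end{equation}
By \eqref{rad}, $Y_j$ lies in the ball of radius $3\beta^j$ about the origin, so
\begin{equation}\label{size}
\|y\|\le3\beta^j+\rho_jD_j(y).
\end{equation}
To pass from one chain to the next, define for $s\in[0,1]$
\[
\Gamma_j=\frac{\cosh D_{j+1}-1}{\cosh1-1},\qquad\widetilde\Phi_j(y,s)=(1-s)\Phi_j(y,T_j)+s\Gamma_j(y).
\]

\begin{lemma}\label{adm}
For a sufficiently small absolute $\beta$, the families $\Phi_j$ and $\widetilde\Phi_j$ are admissible at scale $\rho_j$, with constants depending only on $\varepsilon$.
\end{lemma}
\begin{proof}
The function $\rho_j^2P_j$ is a squared distance to a closed convex set, and it does not depend on $y^j$. So (R1) and (R3) for $\Phi_j$ follow from Lemma \ref{chain}, with absolute constants. If $\frac34\le\Phi_j\le1$, then $P_j\ge\frac14$ or $G_j\ge\frac12$. The two gradients are orthogonal, and hence
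\begin{equation}\label{PhiLow}
\|\nabla\Phi_j\|\gtrsim\rho_j^{-1}\quad\text{where }\tfrac34\le\Phi_j\le1.
\end{equation}
This includes (R2).

Write $\Phi=\Phi_j(\cdot,T_j)$, $\Gamma=\Gamma_j$ and $D=D_{j+1}$. On $Y_{j+1}$ we have $\Phi\le\frac1{16}$. If $\Gamma(y)\le2$, then $D(y)\le2$ and $\dist(y,Y_{j+1})\le2\beta\rho_j$. By the gradient bound for $\Phi$, we can fix $\beta$ so that
\begin{equation}\label{sep}
\Gamma\le2\ \Longrightarrow\ \Phi\le\tfrac12.
\end{equation}

\emph{Property (R1).} By \eqref{sep}, $\{\widetilde\Phi_j(\cdot,s)\le1\}$ lies in $\{\Phi\le1\}$, where $\Phi$ and $\Gamma$ are convex. Since $\Gamma$ is a smooth function of $D^2$, differentiation shows that $\|\nabla\Gamma\|\lesssim(1+\Gamma)/\rho_j$ and that $\nabla\Gamma$ has local Lipschitz constant $O((1+\Gamma)/\rho_j^2)$. On $\{\widetilde\Phi_j(\cdot,s)\le1\}$ we have $s(1+\Gamma)\le2$. Together with $\Gamma(0)=0$, this proves (R1).

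\emph{Property (R3).} Let $s<s'$ and $\widetilde\Phi_j(y,s')\le1$. If $\Gamma(y)<1$, then \eqref{sep} gives $\widetilde\Phi_j(y,\cdot)<1$ on $[0,1]$. Otherwise $\Phi\le1\le\Gamma$ at $y$, and \eqref{sep} gives $\Gamma-\Phi\ge\Gamma/2$. Thus $\widetilde\Phi_j(y,\cdot)$ is strictly increasing, and $\|\nabla\Gamma-\nabla\Phi\|\lesssim(\Gamma-\Phi)/\rho_j$. This proves (R3).

\emph{Property (R2).} Let $\widetilde\Phi_j(y,s)=1$, so that $D(y)\ge1$. Let $\bar y$ be the projection of $y$ onto $Y_{j+1}$. Convexity, \eqref{D} and $\sinh\ge\cosh-1$ on $[0,\infty)$ give
\[
\langle\nabla\widetilde\Phi_j,y-\bar y\rangle\ge\tfrac34Ds\Gamma+(1-s)(\Phi-\tfrac1{16})\ge\tfrac12Ds\Gamma.
\]
The last step holds because $\Phi<\frac1{16}$ forces $s\Gamma\ge\frac{15}{16}$. Since $\|y-\bar y\|\le\rho_jD$, we obtain
\[
\|\nabla\widetilde\Phi_j\|\ge s\Gamma/(2\rho_j)\gtrsim\|s\nabla\Gamma\|.
\]
By the triangle inequality, also $\|\nabla\widetilde\Phi_j\|\gtrsim(1-s)\|\nabla\Phi\|$. If $s\Gamma\ge\frac14$, the first estimate gives (R2). Otherwise $(1-s)\Phi>\frac34$, and the second estimate with \eqref{PhiLow} gives (R2).
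\end{proof}

Consider the sets $\{D_1\le s\}$ for $s\ge1$, followed by the sets $B_t$ of the families $\Phi_1,\widetilde\Phi_1,\Phi_2,\widetilde\Phi_2,\dots$. The last set of each family is the first set of the next. They therefore form a chain of closed convex sets, in which each set lies in the interior of every strictly larger one. By \eqref{size}, their intersection is $\{0\}$.

Every $y\ne0$ lies on the boundary of exactly one of these sets, denoted by $B(y)$. Let $\nu(y)$ be its outer unit normal at $y$. With $\kappa=\kappa_\varepsilon K$ and $\kappa_\varepsilon$ chosen below, define
\begin{equation}\label{F0}
F_0(y)=\kappa^{-1}\omega(\|y\|)\,\nu(y),\qquad F_0(0)=0.
\end{equation}

Split the coordinates of $\R^{2T_j}$ into the $T_j$ groups $\{1\},\dots,\{T_j-1\},\{T_j,\dots,2T_j\}$. List these groups in this order for $j=1$, then for $j=2$, and so on. Let $E_q$ be the sum of $X_0$ and the span of the first $q$ groups. Put $y^{\rm in}=(0,\rho_1\one,\rho_2\one,\dots)$. By \eqref{rad}, $\|y^{\rm in}\|\le1$.

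\begin{theorem}\label{model}
For each $\varepsilon\ge0$ there is $\kappa_\varepsilon\ge1$ such that the following hold for all $K\ge1$:\\
\emph{(i)} $F_0$ is pseudomonotone and $1$-Lipschitz on $X$, and $\langle F_0(y),y\rangle\gtrsim\|F_0(y)\|^2$.\\
\emph{(ii)} If $y\in y^{\rm in}+E_q$, then $F_0(y)\in E_{q+1}$.\\
\emph{(iii)} The $X_0$-component of $F_0(y)$ is a multiple of $y^0$. The multiplier and all other components depend only on $\|y^0\|,y^1,y^2,\dots$.
\end{theorem}
\begin{proof}
(i) Let $y,y'\ne0$ and $\langle\nu(y),y'-y\rangle\ge0$. Then $y'$ is not interior to $B(y)$, so $B(y)\subseteq B(y')$. Hence $\langle\nu(y'),y'-y\rangle\ge0$. Pairs involving the origin are covered by $\langle\nu(y),y\rangle>0$. Thus $F_0$ is pseudomonotone.

On the shells of $\Phi_j$ and $\widetilde\Phi_j$, put $\rho=\rho_j$. There $\|y\|\le4\beta^j$ by \eqref{size}. With Lemma \ref{normal}, we find that
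\begin{equation}\label{loc}
\omega(\|y\|)\lesssim K\rho,\qquad\langle\nu(y),y\rangle\gtrsim\rho,\qquad\nu\text{ is locally }O(\rho^{-1})\text{-Lipschitz}.
\end{equation}
On the outer region $\{D_1\ge1\}$, put $\rho=\rho_1D_1(y)$. Convexity and \eqref{D} give $\|\nabla D_1\|\ge3/(4\rho_1)$ and $\langle\nabla D_1,y\rangle\ge D_1$. Since $\nu$ is the normalized gradient of $D_1^2$, the last two claims in \eqref{loc} hold here as well. The first follows from \eqref{size} and $K\rho_1=\beta^{1+\varepsilon}$.

The function $\omega$ is $(1+\varepsilon)$-Lipschitz. So, by \eqref{loc}, $F_0$ is locally $O(K/\kappa)$-Lipschitz on each shell and on the outer region. A segment that avoids the origin splits into finitely many segments, each lying in one of these closed regions. Also $F_0$ is continuous at the origin. Hence $F_0$ is $O(1/\kappa_\varepsilon)$-Lipschitz on $X$, and we choose $\kappa_\varepsilon$ so that this constant is at most $1$. Finally, \eqref{loc} gives $\langle\nu(y),y\rangle\gtrsim\omega(\|y\|)/K\ge\|F_0(y)\|$.

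(ii) Write $q=T_1+\dots+T_{j-1}+k$ with $0\le k<T_j$. Then $y^j_i=\rho_j$ for $i>k$, and $y^{j'}=\rho_{j'}\one$ for $j'>j$. Lemma \ref{chain}(v) gives $\Phi_j(y,T_j)>1$. So $y$ lies in the outer region, in the shell of $\Phi_j$, or in an earlier shell.

In each case, the gradient that defines $\nu(y)$ has zero components for $j'>j$, because $\one\in Q_{j'}$. On the shell of $\Phi_j$, its $j$th component is a multiple of $\nabla G_j$ at a point where $G_j\le1$. In the other cases, this component is a combination of $v-P_{Q_j}(v)$ and $\nabla\Delta(v)$, where $v=y^j/\rho_j$. By Lemma \ref{chain}(v), it vanishes beyond coordinate $k+1$.

(iii) All the functions above depend on $y^0$ only through $\|y^0\|^2$.
\end{proof}

\section{Convergence Rate}\label{sec5}
Throughout this section, $H$ is infinite-dimensional. Let $\mathcal F(\kappa,\varepsilon)$ be the class of pseudomonotone, $L$-Lipschitz mappings $F:H\to H$ for which there is a point $u^*$ with $\|u_1-u^*\|\le R$ and
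\[
\|F(x)\|=\kappa^{-1}LR\,\omega(\|x-u^*\|/R),\quad\forall x\in H.
\]
With $C=H$, each such mapping satisfies (B1)--(B3), and $S=S_D=\{u^*\}$.

\begin{lemma}\label{resist}
Let $\varepsilon\ge0$, $\kappa\ge\kappa_\varepsilon$ and $K=\kappa/\kappa_\varepsilon$. For every method there is $F\in\mathcal F(\kappa,\varepsilon)$ such that
\[
\|x_{N+1}-u^*\|\ge\beta^{j+1}R\quad\text{whenever }j\ge1\text{ and }0\le N\le T_1+\dots+T_j.
\]
\end{lemma}
\begin{proof}
By translation and scaling, assume $u_1=0$ and $L=R=1$. We will choose an orthonormal system in $H$, indexed by the coordinates of the spaces $\R^{2T_j}$, and take $X_0$ to be its orthogonal complement. This identifies $H$ with $X$. We then put $F(x)=F_0(y^{\rm in}+x)$ and $u^*=-y^{\rm in}$. By Theorem \ref{model}(i), $F\in\mathcal F(\kappa,\varepsilon)$.

The system is chosen one group at a time. Once the method has produced $x_q$, choose the vectors of group $q$ orthogonal to $x_1,\dots,x_q$ and to all earlier groups. Later groups will also be orthogonal to $x_q$. Hence $x_q\in E_{q-1}$, and its coordinates and its $X_0$-component are already determined. By Theorem \ref{model}(ii),(iii), the vector $F(x_q)$ does not depend on later choices. We return it to the method, which produces $x_{q+1}$.

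For the resulting operator, $x_{N+1}\in E_N$ for every $N$. If $N\le T_1+\dots+T_j$, then component $j+1$ of $x_{N+1}-u^*$ equals $\rho_{j+1}\one$. Now apply \eqref{rad}.
\end{proof}

\subsection{Sublinear Convergence}
We first consider the residual, without an error bound.

\begin{theorem}\label{thres}
There is an absolute $c>0$ with the following property. For every method and every $N\ge1$, there is a pseudomonotone problem with $C=H$ and a unique solution, satisfying (B1) and (B2), such that
\[
\min_{q\le N+1}\|F(x_q)\|\ge cLR/\sqrt N.
\]
On every problem satisfying (B1) and (B2), the best iterate of Algorithm 3.1 attains this order.
\end{theorem}
\begin{proof}
Apply Lemma \ref{resist} with $\varepsilon=0$ and $\kappa=\kappa_0\sqrt N$, so that $T_1=N$. For $q\le N+1$,
\[
\|F(x_q)\|=L\|x_q-u^*\|/\kappa\ge\beta^2LR/(\kappa_0\sqrt N).
\]
The upper bound is Lemma \ref{upper}(i), since each iteration uses two evaluations.
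\end{proof}

Under an error bound, one operator slows a given method at all times.

\begin{theorem}\label{thsub}
Let $\varepsilon>0$ and $\kappa\ge\kappa_\varepsilon$. There is $c>0$, depending only on $\varepsilon$, such that for every method some $F\in\mathcal F(\kappa,\varepsilon)$ satisfies
\[
\|x_{N+1}-u^*\|\ge cR\,(1+N/\kappa^2)^{-1/(2\varepsilon)},\quad\forall N\ge0.
\]
On every problem satisfying (B1)--(B3), Algorithm 3.1 attains this order for the distance to the solution set.
\end{theorem}
\begin{proof}
Take $F$ from Lemma \ref{resist}, and let $j\ge1$ be least with $N\le T_1+\dots+T_j$. If $j\ge2$, then $N>T_{j-1}\ge K^2\beta^{-2\varepsilon(j-1)}$. So in all cases
\[
\beta^{j+1}\ge\beta^2(1+N/K^2)^{-1/(2\varepsilon)}\ge\beta^2\kappa_\varepsilon^{-1/\varepsilon}(1+N/\kappa^2)^{-1/(2\varepsilon)}.
\]
The upper bound is Lemma \ref{upper}(ii).
\end{proof}

\subsection{Linear Convergence}
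For $\varepsilon=0$, the same construction determines the order of the linear factor.

\begin{theorem}\label{thlin}
Let $\varepsilon=0$ and $\kappa\ge\kappa_0$. There is an absolute $c>0$ such that for every method some $F\in\mathcal F(\kappa,0)$ satisfies
\[
\|x_{N+1}-u^*\|\ge cR\exp\big(-N/(c\kappa^2)\big),\quad\forall N\ge0.
\]
On every problem satisfying (B1)--(B3), Algorithm 3.1 satisfies $d(u_n)\le bR\exp(-n/(b\kappa^2))$, with $b$ as in Lemma \ref{upper}.
\end{theorem}
\begin{proof}
Take $F$ and $j$ as in the previous proof. Each $T_i$ is at least $K^2$, so $j\le1+N/K^2$. Hence
\[
\beta^{j+1}\ge\beta^2\exp\big(-\kappa_0^2\ln(1/\beta)N/\kappa^2\big).
\]
The upper bound is Lemma \ref{upper}(iii).
\end{proof}

\begin{remark}
The worst-case operators satisfy (A1)--(A4) of \cite{wly}. Indeed, $\|F(x)\|$ is a continuous increasing function of $\|x-u^*\|$, and $F$ has no zero outside $S_D$. Theorem \ref{model}(i) also gives $\langle F(x),x-u^*\rangle\gtrsim\|F(x)\|^2/L$. So the growth condition (A5) holds at $u^*$, without the absolute value and with $2\varepsilon$ in place of $\varepsilon$. The lower bounds are therefore not caused by solutions outside $S_D$.
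\end{remark}

\section{Conclusion}\label{sec6}
We determined the optimal orders of sublinear and linear convergence for Lipschitz quasimonotone variational inequality problems with $S_D\ne\emptyset$ in an infinite-dimensional Hilbert space. For the residual, and for the distance under an error bound with large condition number, no deterministic method needs fewer evaluations in the worst case than the self-adaptive Tseng's algorithm by more than a constant factor. The same holds for pseudomonotone problems. The constants in our construction are far from sharp, and randomized methods are not covered.

\end{document}
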